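# Structural Approximate and Exact Null-Controllability of Markov Switch Networks With Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a graph criterion for the generic controllability of linear networks in which every species is degraded and each interaction may be constant, randomly switching or bursting. It is checked in polynomial time by bipartite matchings. When it holds, the system is approximately controllable and exactly null-controllable in any time, for every finite Markov switching mechanism. When it fails, so does approximate null-controllability, provided that the random interactions are independent, or have generic coefficients in an environment where each mode has at least as many successors as there are species. The proof rests on a min-max formula for the polynomial solutions of a generic pencil under degree constraints. As a consequence, a large random network of $N$ species with degradation, no bursts and $\kappa$ independently switching edges per species on average needs $N(1/2-O(\log\kappa/\kappa))$ inputs. With frozen rates, one input is enough.

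**AMS MSC:** 93B05, 93B25, 60J27, 05C70. **Keywords:** Structural controllability · Markov switch process · Invariance · Matching · Stochastic gene networks

## 1 Introduction

The purpose of this paper is to decide from its reaction graph alone whether a randomly switching linear network can be controlled. We work with the switch systems of Goreac, Grosu and Rotenstein [7], in which an uncontrolled Markov mode selects the drift and triggers multiplicative bursts. Their criterion uses the numerical coefficients and computes subspaces for every mode. In a gene network, the rates are rarely known, and $r$ independent switches produce at least $2^r$ modes.

For deterministic systems, the question is answered by Lin's theorem [11], on which the control theory of complex networks is built [13]. If every species is degraded, that theorem only asks that each species be accessible from an input, so that one well-wired input always suffices [4]. Graph criteria are also available when the controller chooses the switching [12]. The stochastic criteria we know of concern given coefficients. They use invariant subspaces ([2], [14] for Brownian noise; [7], [8] for switch processes) or Riccati equations ([5], [6]). In particular, Lü and Wang [14] recently proved that approximate and exact null-controllability agree for Brownian systems with constant coefficients.

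We prove a counterpart of Lin's theorem for switch networks with degradation (Theorem 3), with no bound on the number of jumps. The obstructions are certain sets of species, which we call *shielded*. For generic coefficients, their absence is sufficient for controllability under every switching mechanism. It is necessary under independent mechanisms and under generic environments with enough transitions. We do not claim necessity for correlated mechanisms with few modes.

The answer differs sharply from Lin's, however weak and slow the fluctuations are. If the switching edges are independent and form a good expander, the number of inputs needed rises from one to about half the number of species (Theorem 4). The criterion also covers independent Brownian perturbations of the edges (Corollary 5).

The main tool is an exact formula for the generic rank of certain banded block Toeplitz matrices (Theorem 11). Related rank results are due to Poljak [18], Iwata and Shimizu [10] and Reißig [19]. Our difficulty is that each unknown has its own degree bound, and this is where degradation is used.

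Section 2 presents the model and the results. Section 3 treats a feed-forward loop and the operon of [7]. All proofs are given in Section 4.

## 2 The Control System and Main Results

Let $\Gamma$ be a Markov chain on a finite set $E$, with initial mode $\gamma_0$, jump rates $\lambda(\gamma,\theta)$ and $\lambda(\gamma,\gamma)=0$. We call $\theta$ a *successor* of $\gamma$ if $\lambda(\gamma,\theta)>0$. With $\widetilde q$ the compensated jump measure, the state in $\mathbb R^N$ obeys

$$dX_t=[A(\Gamma_t)X_t+Bu_t]\,dt+\int_E C(\Gamma_{t-},\theta)X_{t-}\,\widetilde q(dt,d\theta),\qquad X_0=x. \tag{1}$$

Controls are $\mathbb R^d$-valued, progressively measurable for the filtration of $\Gamma$, and satisfy $\mathbb E\int_0^T|u_t|^2dt<\infty$.

**Definition 1.** A state $x$ is *approximately null-controllable* in time $T$ if $\inf_u\mathbb E|X_T|^2=0$. The system is approximately null-controllable if every state is. It is *exactly null-controllable* if, for every $x$, some control gives $X_T=0$ almost surely. It is *approximately controllable* if, for every $x$, the attainable $X_T$ are dense in $\mathbb L^2(\Omega,\mathcal F_T;\mathbb R^N)$.

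### 2.1 Networks, Channels and Switching Mechanisms

Consider a directed graph whose vertices are $N$ *species* and $d$ *inputs*, and whose edges all end at species. A pair $(A,B)$ *has the pattern* of the graph if the entry of $[A,B]$ in row $i$ and column $j$ vanishes unless $j\to i$ is an edge. There is *degradation* if every species has a loop $i\to i$. We write $e^i$ for the standard basis and $\mathbb R^H=\operatorname{span}\{e^i:i\in H\}$.

Randomness enters through finitely many *channels*. A channel $r$ has a source species $j_r$ and a fixed vector $v_r\in\mathbb R^N$, and acts by $M_rx=x_{j_r}v_r$. It *meets* a set $W$ of species if $v_r$ has a nonzero coordinate in $W$. Each channel is either *switching* or *bursting*. For a switching channel, we require an edge $j_r\to i$ whenever $(v_r)_i\ne0$. A *network* is a graph with its channels, and its coefficients are

$$A(\gamma)=\bar A+\sum_{r\text{ switching}}k_r(\gamma)M_r,\qquad C(\gamma,\theta)=\sum_{r\text{ bursting}}\sigma_r(\gamma,\theta)M_r, \tag{2}$$

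where $(\bar A,B)$ has the pattern of the graph.

For instance, conversion of $j$ into $i$, production of $i$ catalysed by $j$, and degradation of $j$ have the vectors $e^i-e^j$, $e^i$ and $-e^j$. If each species has its own degradation rate, the positive rates of such reactions describe an open set of matrices with the given pattern. Generic statements therefore apply to them.

The mechanism is *independent* if the following hold.

- $E=\prod_rE_r$, and the coordinates of $\Gamma$ are independent Markov chains without absorbing states.
- For a switching channel, $k_r(\gamma)$ is an injective function of $\gamma_r$.
- For a bursting channel and a successor $\theta$ of $\gamma$, one has $\sigma_r(\gamma,\theta)\neq0$ exactly when $\theta_r\ne\gamma_r$.

### 2.2 Main Result: A Graph Criterion

For a set $W$ of species, $\partial W$ denotes the set of vertices outside $W$, inputs included, that have an edge into $W$. Throughout, $\max\emptyset=0$.

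**Definition 2.** A *signal* on a nonempty set $W$ is a map $n:W\cup\partial W\to\{0,1,2,\dots\}$ such that:

(a) $n_j=0$ if $j$ is the source of a bursting channel meeting $W$, and $n_j\le1$ if $j$ is the source of a switching channel meeting $W$;

(b) $n_i\le(m_i-1)^+$ for $i\in W$, where $m_i=\max\{n_j:j\to i,\ j\ne i\}$.

The set $W$ is *shielded* if every nonzero signal on $W$ satisfies

$$\sum_{j\in\partial W}n_j<\sum_{i\in W}(m_i-n_i). \tag{3}$$

Informally, $n_j$ counts the pulses $\delta,\delta',\delta'',\dots$ carried by $j$ during a very fast manoeuvre. Species $i$ receives $m_i$ of them and passes on $n_i$. A bursting source can carry none, and a switching source only the first. A set is shielded when it always absorbs more degrees of freedom than its boundary supplies.

In Subsection 4.4 we define the *regular* pairs with a given pattern by finitely many maximal rank conditions. They form the complement of a proper algebraic subset, which depends only on the network.

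**Theorem 3.** *Consider a network with degradation, and let $W^*$ be the union of its shielded sets. Assume that $(A(\gamma),B)$ is regular for every $\gamma$. Let $T>0$ and $\gamma_0\in E$ be arbitrary.*

*(i) For every mechanism, the states $e^i$ with $i\notin W^*$ are approximately null-controllable. If $W^*=\emptyset$, system (1) is approximately controllable and exactly null-controllable.*

*(ii) For an independent mechanism, no state $e^i$ with $i\in W^*$ is approximately null-controllable. The same holds for almost all $\bar A$, $B$, $k_r(\gamma)$, $\sigma_r(\gamma,\theta)$ whenever every mode has at least $N$ successors.*

*(iii) The set $W^*$ is empty or shielded, and it can be computed in deterministic polynomial time.*

In both settings of (ii), the three system properties of Definition 1 are therefore each equivalent to the absence of shielded sets. The test involves neither the mode space nor the sizes and frequencies of the fluctuations.

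### 2.3 The Number of Inputs

We now fix the species, the edges between them and the channels. Each input may be wired to any number of species.

**Theorem 4.** *Assume degradation, and let $d_{\min}$ be the least number of inputs in a wiring with no shielded set.*

*(i) If there is no bursting channel, then $d_{\min}\le\lceil N/2\rceil$.*

*(ii) Let $1\le p\le N$. Suppose that, for any two sets $U,V$ of $p$ species, some channel with source in $U$ meets $V$. Then $d_{\min}\ge N/2-p+1$. If the bursting channels alone have this property, then $d_{\min}\ge N-2p+2$.*

*(iii) Fix $\kappa\ge3$. Let each ordered pair $(j,i)$ of distinct species, independently with probability $\kappa/N$, be an edge carrying a switching channel with source $j$ and vector $e^i$. Allow any further edges, but no further channels. With probability tending to one as $N\to\infty$,*

$$\Big(\frac12-\frac{3\log\kappa}{\kappa}\Big)N\le d_{\min}\le\Big\lceil\frac N2\Big\rceil .$$

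### 2.4 Comparison With [11], [14] and [16]

(i) **No channels.** A set with $\partial W=\emptyset$ is shielded. Otherwise, give one vertex of $\partial W$ the label $N$, and decrease the labels by one along shortest paths from it through $W$. Each species reached contributes $1$ to the right side of (3), so $W$ is not shielded. We recover Lin's accessibility condition.

(ii) **All interactions switch.** Suppose that each edge between distinct species carries its own switching channel, that there are no bursts, and that each input acts on one species. The criterion then reads: every nonempty set $W$ of unactuated species admits a nonempty $U\subset\partial W$ with at most $|U|$ out-neighbours in $W$. Requiring $|U|=1$ would give the zero forcing condition for strong structural controllability [16].

(iii) **Brownian noise** acts as bursts do.

**Corollary 5.** *Consider a network with degradation and only bursting channels. Let $(A,B)$ be regular, let $\sigma_r\neq0$, and let $\mathcal W^r$ be independent Brownian motions. For*

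$$dX=(AX+Bu)\,dt+\sum_r\sigma_rM_rX\,d\mathcal W^r,$$

*with controls adapted to the Brownian filtration, each of the three controllability properties is equivalent to the absence of shielded sets.*

(iv) **Without degradation**, the problem contains structural output controllability [17], for which we know of no published graph criterion. Indeed, the dimensions below determine the generic rank of every coordinate projection of the Kalman space.

**Proposition 6.** *Let $\mathcal K=\operatorname{Im}[B,AB,\dots,A^{N-1}B]$ for a generic pair with an arbitrary pattern. Let $D$ be a nonempty set of species and $0\le\ell\le N$. One can construct a network with at most $3N$ species which, for an independent mechanism and almost all coefficients, is approximately null-controllable if and only if $\dim(\mathcal K\cap\mathbb R^D)\ge|D|-\ell$.*

## 3 Towards Applications

**A feed-forward loop.** Take three degraded species, an input acting on species $1$, and the catalytic edges $1\to2$, $1\to3$, $2\to3$. Let exactly one of these edges be random. In the cases below, the decisive set is $W=\{2,3\}$, with $\partial W=\{1\}$.

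- If $2\to3$ switches, the signal $(n_1,n_2,n_3)=(2,1,1)$ violates (3). For every other set, a single label $1$ does so. The network is generically controllable.
- If $2\to3$ bursts, then $n_2=0$, and the right side of (3) is at least $n_1+1$. The set $W$ is shielded.
- If $1\to2$ or $1\to3$ switches, a nonzero signal has $n_1=1$, and the right side of (3) equals $2$. The set $W$ is shielded.

**Controllable modes are not enough.** In the last case, take two communicating modes, $C=0$, $B=e^1$ and

$$A(\gamma)=\begin{pmatrix}-1&0&0\\1&-2&0\\k_\gamma&1&-3\end{pmatrix},\qquad k_0=2,\quad k_1=3.$$

Both pairs $(A(\gamma),B)$ satisfy Kalman's condition. Yet the planes $S_\gamma=\operatorname{span}(e^1,e^2+k_\gamma e^3)$ intersect in $\mathbb Re^1$, and $A(\gamma)e^1\in S_\gamma$. By Proposition 8 below, the system is not approximately null-controllable.

Thus the test for $C=0$ stated in [7, Criterion 7], and attributed there to [8], is not sufficient. The main theorem of [7] gives the correct answer here: its operators $(C^*+I)\Pi_{V_\theta^{n+1}}$ still couple the modes when $C=0$.

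**The operon.** The continuous part of the model in [7, Section 3] is the chain $ElRib\to Protein\to FoldedProtein$, actuated at $ElRib$. Let each species have its own degradation rate. Without bursts, a label $1$ on the predecessor of the first species of $W$ shows that no $W$ is shielded. For regular coefficients, the chain is then exactly null-controllable however its rates switch. A bursting channel from $ElRib$ to $Protein$ makes $\{Protein,FoldedProtein\}$ shielded. A second input acting on $Protein$ removes the obstruction.

## 4 Proof of the Results

### 4.1 Technical Preliminaries

The dual equation of (1) is

$$dY_t=-\Big[A^*(\Gamma_t)Y_t+\sum_\theta\lambda(\Gamma_t,\theta)C^*(\Gamma_t,\theta)Z_t(\theta)\Big]dt+\int_EZ_t(\theta)\,\widetilde q(dt,d\theta),\quad Y_T=\xi. \tag{4}$$

It has a unique square integrable solution for every $\xi\in\mathbb L^2$ (see [3], [8]). Set $[g]_t^2=\sum_\theta\lambda(\Gamma_t,\theta)|g_t(\theta)|^2$. Itô's formula gives the standard relations

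$$\sup_{a\le t\le b}\mathbb E|Y_t|^2+\mathbb E\int_a^b[Z]_t^2\,dt\le c\,\mathbb E|Y_b|^2\qquad(0\le a<b\le T), \tag{5}$$

$$\mathbb E\langle X_T,\xi\rangle=\langle x,Y_0\rangle+\mathbb E\int_0^T\langle u_t,B^*Y_t\rangle\,dt. \tag{6}$$

By (6), a state $x$ is approximately null-controllable if and only if $B^*Y=0$ implies $\langle x,Y_0\rangle=0$. The system is approximately controllable if $B^*Y=0$ implies $\xi=0$. By the Riesz theorem, it is exactly null-controllable if $|Y_0|^2\le c\,\mathbb E\int_0^T|B^*Y|^2dt$ for all solutions.

For a subspace $O$, put $O'=\{x\in O:C(\gamma,\theta)x\in O\text{ for all }\gamma,\theta\}$. Call $O$ *saturated* if

$$\operatorname{Im}B\subset O\qquad\text{and}\qquad\bigcap_{\gamma\in E}\big(O+A(\gamma)O'\big)=O.$$

The next two propositions adapt the invariance arguments of [7] to an unbounded number of jumps. The first ends with a telescoping argument in the spirit of [15].

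**Proposition 7.** *There is a saturated subspace $O$ consisting of approximately null-controllable states, such that (1) is approximately controllable and exactly null-controllable if $O=\mathbb R^N$.*

**Proof.** Consider all intervals $[a,b]\subset[0,T]$ of length at most one, and all solutions of (4) with $\mathbb E|Y_b|^2\le1$. Write $\|\varphi\|^2=\mathbb E\int_a^b|\varphi_t|^2dt$ and $w(t)=\min(t-a,b-t)$. Call an expression $\varphi$ in the solution *observed* if

$$\|\sqrt w\,\varphi\|\le c\,\|B^*Y\|^\beta$$

for some $c$ and $\beta\in(0,1)$ independent of the interval and of the solution. Since $\|B^*Y\|$ is bounded by (5), the exponent can always be decreased, and sums of observed expressions are observed. Hence $O=\{x:\langle Y,x\rangle\text{ is observed}\}$ is a subspace containing $\operatorname{Im}B$.

Let $x\in O$, $y=\langle Y,x\rangle$ and $g=\langle Z,x\rangle$. By (5), $\|y\|^2\le\delta^{-1}\|\sqrt w\,y\|^2+c\delta$ for all $\delta>0$. Therefore $\|y\|^2\le c\|\sqrt w\,y\|$. The drift of $y$ is $-h-\zeta$, where

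$$h=\langle Y,A(\Gamma)x\rangle,\qquad\zeta=\sum_\theta\lambda(\Gamma,\theta)\langle Z(\theta),C(\Gamma,\theta)x\rangle .$$

The weight vanishes at both ends, and $|w|,|w'|\le1$. Itô's formula for $wy^2$ thus gives $\|\sqrt w\,[g]\|^2\le c\|y\|$. So $[\langle Z,x\rangle]$ is observed for every $x\in O$.

If $x\in O'$, it follows that $\zeta$ is observed. The process $h$ is a semimartingale. Its drift, and the $[\cdot]$-norm of its jump integrand, are bounded by $c(|Y|+[Z])$. Itô's formula for $wyh$, together with (5), gives

$$\|\sqrt w\,h\|^2\le c\big(\|y\|+\|\sqrt w\,\zeta\|+\|\sqrt w\,[g]\|\big),$$

so $h$ is observed. Now suppose that $z=z_\gamma+A(\gamma)x_\gamma$ for each $\gamma$, with $z_\gamma\in O$ and $x_\gamma\in O'$. Then

$$|\langle Y,z\rangle|\le\sum_\gamma\big(|\langle Y,z_\gamma\rangle|+|\langle Y,A(\Gamma)x_\gamma\rangle|\big),$$

and $z\in O$. Thus $O$ is saturated.

If $B^*Y=0$, then $Y\perp O$ almost everywhere. Since $Y$ is càdlàg and almost surely has no jump at $T$, we get $Y_0\perp O$ and $\xi\perp O$. This proves both approximate statements.

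Finally, let $O=\mathbb R^N$ and $J=\mathbb E\int_0^T|B^*Y|^2dt>0$. By (5) and homogeneity, every solution satisfies

$$(b-a)^2\,\mathbb E|Y_a|^2\le c\|\sqrt w\,Y\|^2\le cJ^\beta(\mathbb E|Y_b|^2)^{1-\beta}.$$

Put $t_k=(1-2^{-k})\min(T,1)$ and $\rho_k=\mathbb E|Y_{t_k}|^2/J$. Then $\rho_k\le c4^k\rho_{k+1}^{1-\beta}$. The sequence $(\rho_k)$ is bounded, so iteration gives $\rho_0\le\prod_{k\ge0}(c4^k)^{(1-\beta)^k}<\infty$. This is the required observability inequality. ∎

**Proposition 8.** *Let $S_\gamma\supset\operatorname{Im}B$ be subspaces, and set*

$$\mathcal A(\gamma)=A(\gamma)-\sum_\theta\lambda(\gamma,\theta)(I+C(\gamma,\theta)),$$

$$L_\gamma=\{x\in S_\gamma:(I+C(\gamma,\theta))x\in S_\theta\text{ for all successors }\theta\text{ of }\gamma\}.$$

*If $\mathcal A(\gamma)L_\gamma\subset S_\gamma$ for all $\gamma$, then no state outside $S_{\gamma_0}$ is approximately null-controllable.*

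**Proof.** We use the feedback construction of [7, Proposition 13]. With $V_\gamma=S_\gamma^\perp$, the hypothesis says that $\mathcal A^*(\gamma)V_\gamma\subset V_\gamma+\sum_\theta(I+C^*(\gamma,\theta))V_\theta$, the sum being over successors. Hence there are linear maps $F_{\gamma\theta}:V_\gamma\to V_\theta$ such that

$$G_\gamma=\mathcal A^*(\gamma)+\sum_\theta\lambda(\gamma,\theta)(I+C^*(\gamma,\theta))F_{\gamma\theta}$$

maps $V_\gamma$ into itself. Start from any $Y_0\in V_{\gamma_0}$. Solve $\dot Y=-G_\Gamma Y$ between jumps, and apply $F_{\gamma\theta}$ at each jump from $\gamma$ to $\theta$.

The number of jumps on $[0,T]$ is dominated by a Poisson variable, so $\sup_t|Y_t|$ is square integrable. The process solves (4) with $Z_t(\theta)=(F_{\Gamma_{t-}\theta}-I)Y_{t-}$, and $B^*Y=0$. By (6), every approximately null-controllable state is orthogonal to $Y_0$. ∎

### 4.2 Reduction to a System of Polynomial Equations

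Degradation is not needed in this subsection. Fix a nonempty set $W$ of species, with complement $W^c$. Let $K$ be the space of vectors vanishing at the sources of all channels meeting $W$. Define $K^b\supset K$ in the same way, using only bursting channels. Thus

$$M_rK\subset\mathbb R^{W^c}\ \text{ for all }r,\qquad C(\gamma,\theta)K^b\subset\mathbb R^{W^c}. \tag{7}$$

Let $A=\bar A+\sum k_rM_r$, where the sum is over switching channels and the $k_r$ are real. Denote by $R_W$ the smallest subspace $R$ such that

$$\operatorname{Im}B+\mathbb R^{W^c}\subset R,\qquad A(R\cap K)\subset R.$$

This is a conditioned invariant subspace in the sense of [1]. By (7), it does not depend on $(k_r)$. Set

$$S_W(A)=R_W+A(R_W\cap K^b).$$

**Proposition 9.** *(a) A saturated subspace containing $\mathbb R^{W^c}$ contains $\bigcap_\gamma S_W(A(\gamma))$.*

*(b) Let $x\in S_W(A)$. Suppose that, for each switching channel $r$ meeting $W$, there is $\delta\ne0$ such that $S_W(A+\delta M_r)$ contains $x$ but not $v_r$. Then $x\in R_W$.*

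*(c) Suppose that the mechanism is independent, and that $v_r\notin S_W(A(\gamma))$ for all $\gamma$ and all channels $r$ meeting $W$. Then no state outside $S_W(A(\gamma_0))$ is approximately null-controllable.*

**Proof.** (a) Let $O$ be such a subspace. By (7), $O\cap K^b\subset O'$. For $x\in O\cap K$, (7) also gives $\bar Ax\in O+A(\gamma)O'$ for every $\gamma$, whence $\bar Ax\in O$. So $R_W\subset O$, and $S_W(A(\gamma))\subset O+A(\gamma)O'$. Now intersect over $\gamma$.

(b) Write $x=y+Az$ with $y\in R_W$ and $z\in R_W\cap K^b$. Both $x$ and $y+(A+\delta M_r)z$ belong to $S_W(A+\delta M_r)$. So does their difference $\delta z_{j_r}v_r$, which forces $z_{j_r}=0$. Hence $z\in K$ and $x\in R_W$.

(c) Take $S_\gamma=S_W(A(\gamma))$ in Proposition 8. By (7), it is enough to prove that

$$L_\gamma\subset R_W\cap K^b. \tag{8}$$

Let $x\in L_\gamma$. A transition of a bursting channel $r$ leaves $A(\gamma)$ unchanged, so $x_{j_r}v_r\in S_\gamma$. It follows that $x\in K^b$. A transition of a switching channel $r$ has $C=0$ and replaces $A(\gamma)$ by $A(\gamma)+\delta M_r$ with $\delta\neq0$. By (b), $x\in R_W$. ∎

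Let $P(s)$ be the submatrix of $[A-sI,B]$ with rows $W$ and columns $W\cup\partial W$. The other columns vanish on these rows. Fix an integer $L\ge N+1$, and let $\bar n_j$ be the largest integer in $[0,L]$ permitted by Definition 2(a). The condition $\deg z_j<0$ means $z_j=0$.

**Proposition 10.** *A vector $v$ lies in $S_W(A)$ if and only if $P(s)z(s)=v|_W$ has a polynomial solution with $\deg z_j<\bar n_j$ for all $j$.*

**Proof.** Write the species part of $z$, extended by zero, as $\sum_tx^ts^t$. Write its input part as $\sum_tu^ts^t$. The restrictions coming from the channels say that $x^0\in K^b$ and $x^t\in K$ for $t\ge1$. Modulo $\mathbb R^{W^c}$, the equation reads

$$v\equiv Ax^0+Bu^0,\qquad x^{t-1}\equiv Ax^t+Bu^t\quad(t\ge1). \tag{9}$$

Given a solution, descending induction yields $x^t\in R_W$ for all $t$. Hence $v\in S_W(A)$.

Conversely, put $R_0=\{0\}$ and $R_{t+1}=\operatorname{Im}B+\mathbb R^{W^c}+A(R_t\cap K)$. This sequence increases, and $R_N=R_{N+1}=R_W$. Since $K\subset K^b$, we have $S_W(A)=\operatorname{Im}B+\mathbb R^{W^c}+A(R_N\cap K^b)$. For $v$ in this space, we can solve (9) successively with $x^0\in R_N\cap K^b$ and $x^t\in R_{N-t}\cap K$. Then $x^N=0$, and all degrees are at most $N$. Restricting to $W\cup\partial W$ gives $z$. ∎

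### 4.3 A Min-Max Formula for Generic Pencils

In this subsection, $P(s)$ is any matrix whose nonzero entries have the form $\alpha_{ij}$ or $\varepsilon_{ij}s+\alpha_{ij}$, with at most one entry of the second form in each row. All these coefficients are algebraically independent over $\mathbb Q$. Let $\delta_{ij}\in\{0,1\}$ be the degree of a nonzero entry.

For the sake of the induction, we allow any set of rows to be declared *relaxed*. Put $b_i=1$ on these rows and $b_i=0$ on the others. For a vector $n$ of nonnegative integers, let $\operatorname{Sol}(n)$ be the space of polynomial vectors $z$ with $\deg z_j<n_j$ and $\deg(Pz)_i<b_i$. Define

$$\mu_i(n)=\max\{n_j+\delta_{ij}:P_{ij}\ne0,\ n_j>0\},$$

$$f(n)=\sum_jn_j-\sum_i(\mu_i(n)-b_i)^+,\qquad F(n)=\max_{0\le n'\le n}f(n').$$

The scalar equations of row $i$ cancel the coefficients of $s^t$ for $b_i\le t<\mu_i(n)$. So $f(n)$ is the number of unknowns minus the number of equations.

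**Theorem 11.** *Under these assumptions, $\dim\operatorname{Sol}(n)=F(n)$.*

**Proof.** For $n'\le n$, we have $\operatorname{Sol}(n')\subset\operatorname{Sol}(n)$ and $\dim\operatorname{Sol}(n')\ge f(n')$. This gives the lower bound.

The proof of the upper bound is modelled on the Halmos–Vaughan proof of Hall's theorem [9]. Let $\nu$ be the number of non-relaxed rows with an entry of degree one. We use induction on $\nu$ and, for fixed $\nu$, on $\sum_jn_j$. Columns with $n_j=0$ can be deleted.

If there is a $j$ such that all solutions have $\deg z_j<n_j-1$, we lower $n_j$ and apply the induction hypothesis. A real vector space is not a finite union of proper subspaces. We may therefore assume that

$$\text{some }z\in\operatorname{Sol}(n)\text{ has }\deg z_j=n_j-1\text{ for all }j. \tag{10}$$

*The case $\nu=0$.* Here $\delta_{ij}\le b_i$ for all nonzero entries. On the rows with $\mu_i(n)>b_i$, let $\Lambda_{ij}$ be the leading coefficient of $P_{ij}$ if $P_{ij}\neq0$ and $n_j+\delta_{ij}=\mu_i(n)$. Otherwise let $\Lambda_{ij}=0$. The matrix $\Lambda$ has no zero row, and its nonzero entries are algebraically independent. By (10), it annihilates a vector with no zero coordinate.

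We claim that $\Lambda$ has full row rank. If not, Hall's theorem provides a minimal set of rows supported on fewer columns than its size. This set has at least two rows. By minimality, deleting one of them leaves a square submatrix on these columns with a perfect matching. That submatrix is nonsingular, so every kernel vector vanishes on these columns, a contradiction.

Assign depth $\tau$ to the coefficient of $s^{n_j-1-\tau}$ in $z_j$, and to the equation of degree $\mu_i(n)-1-\tau$ in row $i$. An equation of depth $\tau$ involves only unknowns of depth at most $\tau$. Those of depth $\tau$ appear with the coefficients $\Lambda_{ij}$. Each such unknown with $\Lambda_{ij}\ne0$ exists, because

$$n_j-1-\tau=(\mu_i(n)-1-\tau)-\delta_{ij}\ge b_i-\delta_{ij}\ge0.$$

The system is thus block triangular, with diagonal blocks of full row rank. Hence $\dim\operatorname{Sol}(n)=f(n)\le F(n)$.

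*The case $\nu\ge1$.* Choose a non-relaxed row $i$ with an entry of degree one, in column $j$. In (10), the top term of $P_{ij}z_j$ must cancel. Therefore

$$n_l>n_j\quad\text{for some }l\ne j\text{ with }P_{il}\ne0. \tag{11}$$

We compare our problem with two others, both having a smaller $\nu$.

First, set $\varepsilon_{ij}=0$. This specialization cannot decrease the dimension of the solution space. Since $\alpha_{ij}$ remains, the new counting function equals $f(n')+1$ when

$$n'_j>0\quad\text{and}\quad n'_j\ge n'_l\ \text{ for all }l\text{ with }P_{il}\ne0, \tag{12}$$

and equals $f(n')$ otherwise. If no maximizer $n'\le n$ of $f$ satisfies (12), the induction hypothesis gives $\dim\operatorname{Sol}(n)\le F(n)$.

Suppose instead that some maximizer $n'$ satisfies (12). By (11), $n'\ne n$. Return to the original matrix and relax row $i$, marking the new objects with a hat. Then $\hat f=f+1_{\{\mu_i>0\}}$. Since $\mu_i(n')>0$, we have $\hat F(n')=\hat F(n)=F(n)+1$. By induction, the nested spaces $\widehat{\operatorname{Sol}}(n')\subset\widehat{\operatorname{Sol}}(n)$ have the same dimension, so they coincide. Thus $\operatorname{Sol}(n)\subset\widehat{\operatorname{Sol}}(n')$, which contradicts (10). ∎

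### 4.4 The Graph Criterion (Proof of Theorem 3)

**Regular pairs.** Return to the matrix $P(s)$ of Proposition 10, with no relaxed row. Adjoin the column $v|_W$, with a constant as its unknown. Then $v\in S_W(A)$ exactly when this raises the dimension of the solution space by one.

Degradation puts both matrices in the setting of Theorem 11, except that the coefficients of $s$ and the entries of $v$ are prescribed. This causes no loss. Starting from independent coefficients, scale the rows to obtain the last column $v|_W$. Then scale the columns of $W$ to make the coefficients of $s$ equal to $-1$. These operations preserve dimensions. So Theorem 11 gives the minimal dimensions over all pairs $(A,B)$ with the given pattern.

Call $(A,B)$ *regular* if these minima are attained for $L=N+1$ and every $W$, both without an extra column and with each $v\in\{e^i\}\cup\{v_r\}$.

Say that $n$ *touches* $i$ if $\mu_i(n)>0$. Using the extra column changes $f(n)$ into

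$$f(n)+1-\#\{i\in W:v_i\neq0,\ \mu_i(n)=0\}.$$

Consequently, for regular pairs and these vectors $v$,

$$v\in S_W(A)\iff\text{some maximizer }n\le\bar n\text{ of }f\text{ touches every }i\in W\text{ with }v_i\neq0. \tag{13}$$

This also holds for any larger $L$, as one sees by using a pair that is generic for both values of $L$.

**Signals and maximizers.** For a signal, $\mu_i(n)=m_i$, and (3) says that $f(n)<0$.

Conversely, suppose that $n\ne0$ satisfies Definition 2(a) and $f(n)\ge0$. Then $n$ is nonzero on $\partial W$, since $\mu_i(n)\ge n_i+1$ whenever $i\in W$ and $n_i>0$. Lowering by one a label $n_i$ that violates Definition 2(b) lowers $\mu_i(n)$, so it does not decrease $f$. Repeating this produces a nonzero signal with $f\ge0$.

Thus $W$ is shielded if and only if $0$ is the only maximizer, for every $L$. Every nonzero $n$ touches a species. From (13) we obtain the following alternative, valid for all regular pairs at once.

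- If $W$ is shielded, $S_W(A)$ contains no $e^i$ with $i\in W$, and no $v_r$ with $r$ meeting $W$.
- If $W$ is not shielded, the set $D(W)=\{i\in W:e^i\in S_W(A)\}$ is nonempty and does not depend on the regular pair.

**Sufficiency.** Start with the set of all species, and replace $W$ by $W\setminus D(W)$ as long as it is nonempty and not shielded. After at most $N$ steps we reach a set $W_\infty$ that is empty or shielded. By Proposition 9(a) and induction, every saturated subspace contains $e^i$ for all $i\notin W_\infty$. Proposition 7 gives (i) with $W_\infty$ in place of $W^*$.

**Necessity for independent mechanisms.** Let $W$ be shielded. By Proposition 9(c), no $e^i$ with $i\in W$ is approximately null-controllable. This is the first assertion of (ii).

Independent mechanisms with regular modes exist: take a regular $(\bar A,B)$ and small $k_r$. For such a mechanism, the last two conclusions show that every shielded set lies in $W_\infty$. Hence $W_\infty=W^*$, which proves (i) and the first assertion of (iii).

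**Necessity for common environments.** Let $W$ be shielded. We show that (8) holds for almost all coefficients. Fix a regular $(\bar A,B)$, and write $A_k=\bar A+\sum k_rM_r$ and $C_\sigma=\sum\sigma_rM_r$, as in (2). We claim that, for each $x\notin R_W\cap K^b$,

$$(I+C_\sigma)x\notin S_W(A_k)\quad\text{for almost all }(k,\sigma). \tag{14}$$

The set where (14) fails is semialgebraic. If it had positive measure, it would contain an open box on which $(A_k,B)$ is regular. Varying $\sigma$ in this box shows that $S_W(A_k)$ contains $x$, and contains $x_{j_r}v_r$ for every bursting channel. Hence $x\in K^b$. Varying each $k_r$ and applying Proposition 9(b) gives $x\in R_W$, a contradiction.

Now fix $\gamma$ and $k(\gamma)$. Start from $S_W(A(\gamma))$ and impose the conditions defining $L_\gamma$ one successor at a time. Each successor $\theta$ brings new parameters $(k(\theta),\sigma(\gamma,\theta))$. By (14), for almost all their values the dimension drops, unless the current space already lies in $R_W\cap K^b$. By Fubini's theorem, $N$ successors give (8) almost everywhere. There are finitely many modes, so Proposition 8 completes (ii).

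**Computation.** Form the bipartite graph joining each scalar unknown to the equations in which it occurs. Let $\Delta$ be the number of unknowns left uncovered by a maximum matching. The unknowns allowed by any $n\le\bar n$ outnumber their neighbours by $f(n)$, so $F(\bar n)\le\Delta$. The rank is at most the size of a maximum matching, so $\Delta\le\dim\operatorname{Sol}(\bar n)=F(\bar n)$.

The same holds with the extra column. Membership in $D(W)$ is therefore decided by two maximum matchings in graphs with $O(N(N+d))$ vertices. At most $N^2$ such tests give $W^*$. ∎

### 4.5 Counting Inputs (Proof of Theorem 4)

(i) Wire $\lceil N/2\rceil$ inputs to all species. Given $W$, put the label $2$ on the inputs, $1$ on $W$ and $0$ elsewhere. This signal violates (3), since $2d\ge|W|$.

(ii) Consider a wiring with no shielded set, and let $W_0$ be the set of all species. Given $W_k\ne\emptyset$, choose a nonzero maximizer $n$ of $f$ for $W_k$, with $L$ large. Let $U_k$ be its support, $D_k\neq\emptyset$ the set it touches, and $W_{k+1}=W_k\setminus D_k$. Each vertex of $U_k$ has an edge into $W_k$ and none into $W_{k+1}$. The sets $U_k$ are therefore disjoint.

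For $t=1,2$, we have $\mu_i((n-t)^+)\le(\mu_i(n)-t)^+$ and $f(n)\ge f((n-t)^+)$. Hence

$$\sum_j\min(n_j,t)\ge\sum_{i\in W_k}\min(\mu_i(n),t). \tag{15}$$

For $t=1$, this gives $|D_k|\le|U_k|$.

Let $k$ now be the last index with $|W_k|\ge p$, and put $U=U_0\cup\dots\cup U_{k-1}$. Then $|W_k^c|\le|U|$, and $U$ is disjoint from $W_k\cup\partial W_k$. Thus

$$|\partial W_k|\le d+|W_k^c|-|U|\le d.$$

Let $d'$ be the number of inputs in $\partial W_k$. Let $a$ be the number of species in $U$, and $a'$ the number of species with $n_j\ge2$ at step $k$. These $a+a'$ species are distinct, and none is the source of a channel meeting $W_k$. For the last $a'$, this is Definition 2(a). Those in $U$ have no edge into $W_k$, which excludes switching channels. They also carried a positive label for a set containing $W_k$, which excludes bursting channels. By hypothesis, $a+a'\le p-1$.

We have $|W_k^c|\le|U|\le d-d'+a$. Moreover, (15) with $t=2$ gives

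$$\#\{i\in D_k:n_i\le1\}\le\sum_{j\in\partial W_k}\min(n_j,2),$$

so that $|D_k|\le|\partial W_k|+d'+a'\le d+d'+a'$. Adding up,

$$N=|W_k^c|+|D_k|+|W_{k+1}|\le2d+2(p-1).$$

If the bursting channels alone satisfy the hypothesis, then $U\cup U_k$ contains at most $p-1$ species. In that case $N\le|U|+|U_k|+|W_{k+1}|\le d+2(p-1)$.

(iii) We may assume that $3\log\kappa/\kappa<1/2$. Put $p=\lceil3N\log\kappa/\kappa\rceil$. The hypothesis of (ii) fails with probability at most

$$\binom Np^2\Big(1-\frac\kappa N\Big)^{p(p-1)}\le\exp\Big(p\big[2-\log\kappa-2\log(3\log\kappa)+o(1)\big]\Big).$$

This tends to zero. Apply (i) and (ii). ∎

### 4.6 Proofs of Corollary 5 and Proposition 6

**Proof of Corollary 5.** By [14, Lemma 2 and Theorem 3], each of the three properties holds exactly when no nonzero subspace $V\subset\ker B^*$ satisfies $A^*V\subset V+\sum_rM_r^*V$. Passing to orthogonal complements, this says that no proper subspace is saturated for an independent mechanism.

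If there is no shielded set, the sufficiency argument of Subsection 4.4 shows that this is so. If $W$ is shielded, then $R_W=S_W(A)$ is proper and contains no $v_r$ with $r$ meeting $W$. Hence $R_W'\subset K$, and $R_W$ is saturated. ∎

**Proof of Proposition 6.** Add two families of new species, each new species having its own input. The first family has $\ell$ members. Each has, for every $i\in D$, an edge to $i$ and a switching channel with vector $e^i$. The second family has one member for every old species $j\notin D$. That member has a constant edge to $j$, and bursting channels with the vectors $e^i$, $i\in D$.

Take for $W$ the set of old species. Then $R_W=\mathcal K+\mathbb R^{\mathrm{new}}$. The space $S_W(A(\gamma))$ is obtained from it by adding $\ell$ generic vectors of $\mathbb R^D$.

If $\dim(\mathcal K\cap\mathbb R^D)\ge|D|-\ell$, this space contains $\mathbb R^D$. By Proposition 9(a), so does every saturated subspace. No channel meets the remaining old species. A second application of Proposition 9(a), using the new constant edges, shows that the whole space is the only saturated subspace. Proposition 7 gives controllability.

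Otherwise, take for $W$ the set of old species $i$ with $e^i\notin\mathcal K$. It intersects $D$, and the spaces $R_W$ and $S_W(A(\gamma))$ are unchanged. The quotient $\mathbb R^D/(\mathcal K\cap\mathbb R^D)$ has dimension greater than $\ell$. In it, the span of $\ell$ generic vectors misses the nonzero classes of the $e^i$, $i\in D\cap W$. Proposition 9(c) shows that approximate null-controllability fails. ∎
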